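\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25.5mm]{geometry}
\newcommand{\mb}{\mathbf}
\newcommand{\gf}{\mathrm{GF}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Column Subset Selection for Binary Matrices:\\
A Short Proof of the Tight Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Column Subset Selection (CSS) approximates a matrix by linear combinations of
$k$ of its own columns. For binary matrices over $\gf(2)$, Dan, Hansen, Jiang,
Wang and Zhou proved that the best $k$ columns are within a factor
$\frac k2+1+\frac{k}{2(2^k-1)}$ of the best rank-$k$ approximation, and that no
smaller factor works. Their upper bound comes from a long induction over
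partially chosen bases.

We give a short proof with the same constant. We divide the columns into
layers, and then draw one column from each layer, uniformly and independently.
The draw is analysed by linearity of expectation, and the layers are found by
Jensen's inequality. The argument also shows that the tight ratio over $\gf(q)$
is $1+k(q-1)q^{k-1}/(q^k-1)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\mb A$ be a $d\times n$ binary matrix and $k$ a positive integer. The low
rank approximation problem over $\gf(2)$ asks for
\begin{equation}\label{eq:problem}
\OPT_k:=\min_{\mb U\in\{0,1\}^{d\times k},\ \mb V\in\{0,1\}^{k\times n}}
|\mb A-\mb U\mb V|.
\end{equation}
The matrix operations are over $\gf(2)$, and $|\cdot|$ counts the nonzero
entries of a vector or matrix. On binary matrices this count is the squared
Frobenius norm. Computing $\OPT_k$ is $\mathsf{NP}$-hard already when $k=1$
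\cite{DHJWZ,GV}.

In Column Subset Selection (CSS), the left factor must be a matrix $\mb P_A$
whose $k$ columns are taken from $\mb A$. The basic question is how much this
restriction can cost. For real matrices and squared Frobenius error, the answer
is a factor of $k+1$ \cite{DRVW}. For $\gf(2)$, the main theorem of Dan,
Hansen, Jiang, Wang and Zhou \cite{DHJWZ} gives the tight factor
\[
\frac k2+1+\frac{k}{2(2^k-1)}.
\]

Their proof considers $k+1$ nested minimization problems, in each of which part
of a basis is fixed and the rest is optimized. It establishes a stronger,
additive bound for all of them by induction \cite[Theorem~5]{DHJWZ}. That bound
has a correction term for every fixed basis vector, and much of the work goes
into carrying these terms through two rounds of weighted averaging at each step.

In this paper we prove the theorem without the nested problems, the stronger
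bound or its correction terms. The observation is that one can fix an entire
chain of subspaces \emph{before choosing any basis vector}. The chain divides
the columns into layers. If one column is drawn uniformly from each layer, the
expected error has a bound that involves only the sizes and the average errors
of the layers. Finding a good chain is then a separate question about numbers.
Each of the two parts takes about half a page, and neither relies on a result
from the literature. Both parts carry over to every finite field.

Section~\ref{sec:related} reviews earlier work and says which ideas we borrow.
Section~\ref{sec:gf2} states the bound over $\gf(2)$ and derives it from two
lemmas. Section~\ref{sec:gfq} treats $\gf(q)$, and Section~\ref{sec:conclusion}
concludes. The two lemmas are proved in Sections~\ref{sec:sampling}
and~\ref{sec:chain}. The last two sections prove tightness and the extension
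to $\gf(q)$, and are not needed for the main theorem.

\subsection{Other Related Works}\label{sec:related}

The closest work is \cite{DHJWZ}, which contains the only earlier proof of the
tight ratio that we know. (We use the numbering of its arXiv version.) Our
elementary estimates have their origins there. Dan et al.\ also begin with the
triangle inequality, and they also gain a factor $\frac12$ by averaging over the
columns in a coset. The count behind this factor is the one in Plotkin's bound
for codes \cite{Plotkin}. Our use of Jensen's inequality is a counterpart of
their Lemma~9, which they use to average over cosets. The form used here needs
no weights and no separate case for non-positive denominators. What is new is
the separation of the chain from the basis, which lets each estimate be applied
directly. Their results on the Boolean semiring and on hardness are independent
of the main theorem, and we do not treat them.

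For $k=1$ the ratio $2$ is due to Jiang et al.\ \cite{JPHY}. Bringmann, Kolev
and Woodruff \cite[Lemma~2]{BKW} obtain the ratio $k+1$ for Hamming error over
the reals, by repeatedly taking a column whose error is at most the average.
Ratios for entrywise $\ell_p$ error are proved in \cite{CGKLPW,DWZZR} using
determinants. These arguments do not give the saving of about one half that is
possible over $\gf(2)$. When the factors are unrestricted and $k$ is constant,
problem \eqref{eq:problem} has approximation schemes \cite{BBBKLW,FGLPS}.

\section{Column Subset Selection Over $\gf(2)$}\label{sec:gf2}

The result to be proved is the following.

\begin{theorem}[{\cite[Theorem~2]{DHJWZ}}]\label{thm:main}
Let $\mb A\in\{0,1\}^{d\times n}$ and $k\ge1$. There are a matrix $\mb P_A$
made of $k$ columns of $\mb A$ and a matrix $\mb Q\in\{0,1\}^{k\times n}$ such
that, over $\gf(2)$,
\[
|\mb A-\mb P_A\mb Q|\le\Bigl(\frac k2+1+\frac{k}{2(2^k-1)}\Bigr)\OPT_k .
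\]
\end{theorem}

For completeness we also prove that the constant cannot be lowered.

\begin{theorem}[{\cite[Theorem~3]{DHJWZ}}]\label{thm:lower}
Let $k\ge1$ and $\epsilon>0$. There is a binary matrix $\mb A$ for which every
$\mb P_A$ made of $k$ columns of $\mb A$ and every $\mb Q$ satisfy
\[
|\mb A-\mb P_A\mb Q|>\Bigl(\frac k2+1+\frac{k}{2(2^k-1)}-\epsilon\Bigr)\OPT_k .
\]
\end{theorem}

We first describe the idea behind Theorem~\ref{thm:main}. Take a basis among
the columns of an optimal approximation $\mb A_k=\mb U\mb V$, and select the
columns of $\mb A$ in the same positions. The error in a selected column is then
paid again by each column whose expansion uses that basis vector. So we want
basis vectors that have small error and are seldom used.

A chain of subspaces makes the expansions triangular. A column always uses the
basis vector from its own layer, and never uses one from a later layer. It uses
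one from an earlier layer exactly when it disagrees, in a certain bit, with the
random representative of its own layer. Two random members of a set disagree in
a bit with probability at most $\frac12$, and this is the source of the term
$\frac k2$. The following notation makes this precise.

\begin{definition}\label{def:chain}
Fix an optimal solution $\mb A_k=\mb U\mb V$ of \eqref{eq:problem}. Let $Z$ be
its column space and $\ell:=\dim Z\le k$. Write the $j$th column of $\mb A$ as
$\mb a_j=\mb z_j+\mb e_j$, where $\mb z_j$ is the $j$th column of $\mb A_k$.
For $J\subseteq[n]$ let $L(J):=\sum_{j\in J}|\mb e_j|$, so that
$L([n])=\OPT_k$.

A \emph{chain} is a sequence of subspaces
$\{\mb 0\}=F_0\subset F_1\subset\dots\subset F_\ell=Z$ in which each $F_t$ is
spanned by $F_{t-1}$ and one column $\mb z_j\notin F_{t-1}$. For
$1\le t\le\ell$ we use the notation below.
\begin{center}
\renewcommand{\arraystretch}{1.3}
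\begin{tabular}{|l|l|}
\hline
Notation & Meaning\\
\hline
$J_t:=\{j:\mb z_j\in F_t\setminus F_{t-1}\}$
  & The $t$th \emph{layer}, which is nonempty.\\
$n_t:=|J_t|$ & Its size.\\
$\mu_t:=L(J_t)/n_t$ & Its average error.\\
$\Phi:=\sum_{1\le t\le s\le\ell}\mu_tn_s$ & The \emph{cost} of the chain.\\
\hline
\end{tabular}
\end{center}
\end{definition}

The first lemma turns any chain into a set of columns, and the second supplies
a cheap chain.

\begin{lemma}\label{lem:sampling}
For every chain there are a matrix $\mb P_A$, made of one column of $\mb A$
from each layer, and a matrix $\mb Q$ such that
$|\mb A-\mb P_A\mb Q|\le\frac32\OPT_k+\frac12\Phi$.
\end{lemma}

\begin{lemma}\label{lem:chain}
Let $\alpha_0:=0$ and $\alpha_r:=r-1+\frac{r}{2^r-1}$ for $r\ge1$. There is a
chain with $\Phi\le\alpha_\ell\,\OPT_k$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:sampling} to the chain from Lemma~\ref{lem:chain}. If
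$\ell<k$, pad $\mb P_A$ with arbitrary columns of $\mb A$ and $\mb Q$ with zero
rows. The sequence $\alpha_r$ is strictly increasing, since $r-1<\alpha_r\le r$
for $r\ge1$. Hence the error is at most
\[
\frac{3+\alpha_k}{2}\,\OPT_k
=\Bigl(\frac k2+1+\frac{k}{2(2^k-1)}\Bigr)\OPT_k.\qedhere
\]
\end{proof}

\section{Column Subset Selection Over $\gf(q)$}\label{sec:gfq}

Problem \eqref{eq:problem} makes sense over any finite field, with $|\cdot|$
still counting nonzero entries. The probability of disagreement is now at most
$1-\frac1q$ in place of $\frac12$, and the same proof gives the exact ratio.

\begin{theorem}\label{thm:q}
Theorems~\ref{thm:main} and~\ref{thm:lower} hold for matrices over $\gf(q)$,
with $\frac k2+1+\frac{k}{2(2^k-1)}$ replaced by
\[
1+\frac{k(q-1)q^{k-1}}{q^k-1}.
\]
\end{theorem}

For $q=2$ this is the ratio of Theorem~\ref{thm:main}. As $q$ grows it tends to
$k+1$, the ratio proved over the reals in \cite{BKW}.

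\section{Conclusion}\label{sec:conclusion}

The tight ratio for CSS over a finite field is attained by uniform sampling from
the layers of a greedily built chain. The proof never uses the optimality of
$\mb A_k$. It therefore converts any approximation of rank at most $k$ into one
spanned by $k$ columns of $\mb A$, and loses at most the same factor.

\section{Proof of Lemma~\ref{lem:sampling}}\label{sec:sampling}

Draw $p_t\in J_t$ uniformly and independently for $t=1,\dots,\ell$. For each
$t$, the vectors $\mb z_{p_1},\dots,\mb z_{p_t}$ form a basis of $F_t$. Write
$\mb z_j=\sum_tc_{tj}\mb z_{p_t}$, and set
$\mb P_A:=(\mb a_{p_1},\dots,\mb a_{p_\ell})$ and $\mb Q:=(c_{tj})$. The $j$th
column of $\mb A-\mb P_A\mb Q$ is $\mb e_j-\sum_tc_{tj}\mb e_{p_t}$.

Let $X_{ts}$ be the number of $j\in J_s$ with $c_{tj}\ne0$. Then $X_{tt}=n_t$,
and $X_{ts}=0$ for $t>s$. A column in no layer has $\mb z_j=\mb 0$, so all its
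coefficients vanish. The triangle inequality gives
\begin{equation}\label{eq:triangle}
|\mb A-\mb P_A\mb Q|\le\OPT_k+\sum_t|\mb e_{p_t}|\,n_t
+\sum_{t<s}|\mb e_{p_t}|\,X_{ts}.
\end{equation}

Let $t<s$ and condition on $p_1,\dots,p_{s-1}$. This fixes $|\mb e_{p_t}|$ and
the basis of $F_{s-1}$, while $p_s$ remains uniform in $J_s$. Fix a linear map
$f:Z\to\gf(2)$ that extends the $t$th coordinate function of this basis. The set
$F_s\setminus F_{s-1}$ is a single coset of $F_{s-1}$. So for $j\in J_s$ the
vector $\mb z_j-\mb z_{p_s}$ lies in $F_{s-1}$, and its $t$th coordinate is
$c_{tj}$. That is,
\begin{equation}\label{eq:bit}
c_{tj}=f(\mb z_j)-f(\mb z_{p_s}).
\end{equation}
If $f(\mb z_j)=1$ for a fraction $\theta$ of the indices $j\in J_s$, then the
conditional expectation of $X_{ts}$ is $2\theta(1-\theta)n_s\le n_s/2$. Since
$\E|\mb e_{p_t}|=\mu_t$, it follows that
$\E\bigl[|\mb e_{p_t}|X_{ts}\bigr]\le\mu_tn_s/2$.

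Taking expectations in \eqref{eq:triangle} and using
$\sum_t\mu_tn_t\le\OPT_k$, we get
\[
\E|\mb A-\mb P_A\mb Q|
\le\OPT_k+\sum_t\mu_tn_t+\frac12\sum_{t<s}\mu_tn_s
\le\frac32\OPT_k+\frac12\Phi .
\]
Some outcome of the draw has error at most the expectation. \qed

\section{Proof of Lemma~\ref{lem:chain}}\label{sec:chain}

Write $R_t:=\{j:\mb z_j\notin F_t\}$, so that
$\Phi=\sum_{t=1}^{\ell}\mu_t|R_{t-1}|$. We choose $F_1,\dots,F_\ell$ in turn so
that
\begin{equation}\label{eq:step}
\mu_t\,|R_{t-1}|\le\alpha_rL(R_{t-1})-\alpha_{r-1}L(R_t),
\qquad\text{where } r:=\ell-t+1 .
\end{equation}
The right-hand sides telescope, which gives
$\Phi\le\alpha_\ell L(R_0)\le\alpha_\ell\OPT_k$.

Suppose $F_{t-1}$ has been chosen, and let $R:=R_{t-1}$, a nonempty set. The
subspace $F_{t-1}$ has $m:=2^r-1$ cosets in $Z$ other than itself. They divide
$R$ into classes $C_1,\dots,C_m$, some possibly empty. Any nonempty class $C$
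can be made the layer $J_t$, by adding its coset to $F_{t-1}$. With
$\beta:=\alpha_{r-1}\ge0$ and $\delta:=\alpha_r-\alpha_{r-1}>0$, the requirement
\eqref{eq:step} reads
\begin{equation}\label{eq:class}
\frac{L(C)}{|C|}\,|R|\le\delta L(R)+\beta L(C).
\end{equation}
The constants satisfy $\delta+\beta/m=1$, because $m(\alpha_r-1)$ and
$(m-1)\alpha_{r-1}$ both equal $(r-2)2^r+2$.

If $L(R)=0$, any nonempty class satisfies \eqref{eq:class}. Otherwise let
$x_i:=L(C_i)/L(R)$, so that $\sum_ix_i=1$. The function
$x\mapsto x/(\delta+\beta x)$ is concave on $[0,1]$, so Jensen's inequality
gives
\[
\sum_{i=1}^m\frac{x_i}{\delta+\beta x_i}\ \le\ \frac{1}{\delta+\beta/m}
\ =\ 1\ =\ \sum_{i=1}^m\frac{|C_i|}{|R|}.
\]
Empty classes contribute zero to both sums. Hence some nonempty class has
$x_i/(\delta+\beta x_i)\le|C_i|/|R|$, and this is \eqref{eq:class}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

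We argue over $\gf(q)$, with $\rho:=1+k(q-1)q^{k-1}/(q^k-1)\le k+1$.
Theorem~\ref{thm:lower} is the case $q=2$. The example takes the coefficient
matrix of \cite{DHJWZ} and stacks it above an identity matrix, as in
\cite[Lemma~3]{BKW}.

We may assume $\epsilon<1$. Choose an integer $h$ with
$n:=h(q^k-1)>2k/\epsilon$. Let $\mb W$ be a $k\times n$ matrix in which every
nonzero vector of $\gf(q)^k$ occurs $h$ times as a column. Form $\mb A$ by
stacking $(k+1)n$ copies of $\mb W$ above $\mb I_n$. Replacing $\mb I_n$ by zero
leaves a matrix of rank $k$, so $\OPT_k\le n$.

Take any $\mb P_A$ and $\mb Q$, and let $\mb B$ consist of the $k$ columns of
$\mb W$ in the selected positions. If $\mb B\mb Q\ne\mb W$, then every copy of
$\mb W$ contributes an error, for a total of at least $(k+1)n\ge\rho n$.

If $\mb B\mb Q=\mb W$, then $\mb B$ is invertible, and $\mb Q=\mb B^{-1}\mb W$
also contains every nonzero vector $h$ times. Thus
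$|\mb Q|=hk(q-1)q^{k-1}=(\rho-1)n$. The bottom block of $\mb P_A\mb Q$ consists
of the $k$ rows of $\mb Q$ and $n-k$ zero rows, so at most $k$ of its nonzero
entries lie on the diagonal. It therefore differs from $\mb I_n$ in at least
$n+|\mb Q|-2k=\rho n-2k$ entries.

In both cases the error exceeds $(\rho-\epsilon)n\ge(\rho-\epsilon)\OPT_k$. \qed

\section{Proof of Theorem~\ref{thm:q}}\label{sec:proofq}

The lower bound was proved in Section~\ref{sec:lower}. For the upper bound we
keep Definition~\ref{def:chain} and adjust the two lemmas.

\medskip\noindent\textbf{The chain.}
Let $m_r:=(q^r-1)/(q-1)$. Put $\alpha_0:=0$ and, for $r\ge1$,
\[
\alpha_r:=\frac1{m_r}\sum_{s=1}^rsq^{s-1}=\frac{rq^r}{q^r-1}-\frac1{q-1}.
\]
Then $m_r(\alpha_r-1)=qm_{r-1}\alpha_{r-1}=(m_r-1)\alpha_{r-1}$. Hence
$\alpha_r-\alpha_{r-1}=1-\alpha_{r-1}/m_r$, which is positive because
$\alpha_{r-1}\le r-1<m_r$. When $F_{t-1}$ has codimension $r$ in $Z$, exactly
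$m_r$ subspaces $F\subseteq Z$ of dimension $t$ contain it, and the sets
$F\setminus F_{t-1}$ partition $Z\setminus F_{t-1}$. With these sets in place of
the cosets, and with $m=m_r$, Section~\ref{sec:chain} produces a chain with
$\Phi\le\alpha_\ell\OPT_k\le\alpha_k\OPT_k$.

\medskip\noindent\textbf{The draw.}
Each quotient $F_s/F_{s-1}$ has dimension one. We can therefore multiply each
pair $(\mb a_j,\mb z_j)$ by a nonzero scalar so that, within each layer $J_s$,
all the $\mb z_j$ lie in one coset of $F_{s-1}$. This preserves the layers, the
numbers $|\mb e_j|$, and the least error attainable with any given set of
columns. Now \eqref{eq:triangle} and \eqref{eq:bit} hold as before, with $f$
taking values in $\gf(q)$. If $f(\mb z_j)=x$ for a fraction $\theta_x$ of the
indices $j\in J_s$, then the conditional expectation of $X_{ts}$ is
$(1-\sum_x\theta_x^2)n_s\le(1-\frac1q)n_s$. Therefore
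\begin{align*}
\E|\mb A-\mb P_A\mb Q|
&\le\OPT_k+\frac1q\sum_t\mu_tn_t+\Bigl(1-\frac1q\Bigr)\Phi\\
&\le\Bigl(1+\frac1q+\frac{q-1}{q}\,\alpha_k\Bigr)\OPT_k
=\Bigl(1+\frac{k(q-1)q^{k-1}}{q^k-1}\Bigr)\OPT_k .
\end{align*}
Take an outcome with error at most the expectation, and pad it to $k$
columns. \qed

\end{document}
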